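# The scenario complexity of multistage robust convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of scenarios needed to solve an $H$-stage robust convex program by sampling is determined up to a constant factor per stage. The computed cost must not exceed the robust optimum, and a nonanticipative policy must meet this cost and all constraints with probability $1-\epsilon$. For fixed $H$, confidence $1-\beta$ and $n_t$ variables at stage $t$, the optimal number of scenarios is of order
$$\big(n_1+\log(1/\beta)\big)\,n_2\cdots n_{H-1}\;\epsilon^{-1}\log^{H-2}(1/\epsilon).$$
It is attained by one convex program on an unbalanced tree, without decision rules and under arbitrary dependence between stages. Trees formed as products of stagewise samples need at least order $\epsilon^{-(H-1)}$ scenarios. The matching lower bound holds for all adaptive randomized methods, already for linear programs.

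## 1 Introduction

Many decisions are taken in stages, with uncertain data revealed in between. Adjustable robust optimization [1] asks for a policy that uses only past observations and has the smallest worst-case cost. Such problems have infinitely many variables and constraints, and usually have to be approximated.

For static problems, the scenario approach [3, 4] keeps a random sample of the constraints and bounds the probability that the solution violates a new one. It extends to dynamic problems once the policy is restricted to a finite-dimensional family of decision rules [16]. The resulting cost may then exceed the robust optimum.

Maggioni, Bertocchi, Dabbene and Tempo [11] dispense with decision rules by giving each sampled path its own recourse variables, called certificates. Their main result, Theorem 4, shows that $O((n_1+\log(1/\beta))/\epsilon)$ paths give violation probability at most $\epsilon$. What its proof controls is the probability that a new path has no feasible completion in hindsight. For three or more stages, this does not ensure that any policy succeeds (Example 1).

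Maggioni, Dabbene and Pflug [12] later passed to trees formed as products of stagewise samples, and obtained violation bounds and convergence to the robust value. Feasibility on sampled trees with independent stages is also studied in [10]. Product trees need at least order $\epsilon^{-(H-1)}$ leaves, however they are analyzed (Proposition 1). Nemirovski [13] obtains a cost linear in $1/\epsilon$ in a model where the recourse decisions of different stages are not coupled. Şen, Hu and Kuhn [14] call for multistage methods whose exponent of $1/\epsilon$ is independent of the horizon, and give multilevel Monte Carlo methods of this kind for nested expectations.

In this paper, we strengthen the guarantee of [11] from completions in hindsight to nonanticipative policies, while keeping the exponent of $1/\epsilon$ equal to one. The method uses conditional sampling, and its price is a factor of order $n_t\log(1/\epsilon)$ for each intermediate stage. We prove that every method must pay this price. We also show that the later decisions can be computed within the same order of scenarios.

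The upper bound combines the theorem of Campi and Garatti [4] with a recursive use of Levin's work investment strategy [9], [6, Section 8.2.4]. The lower bound uses a noisy real analogue of Shamir's secret sharing [15], and its last step follows the classical sample size argument of [5].

The paper is organized as follows. Section 2 states the main theorem and presents the sampling method. Section 3 gives the lower bounds, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation

Let $H\ge2$. A *scenario* $\xi=(\xi^1,\dots,\xi^{H-1})$ is a random element of a Borel subset $\Xi$ of a Euclidean space. Its law is given by arbitrary Borel transition kernels, and $\xi^{[t]}:=(\xi^1,\dots,\xi^t)$. The decision $x^t\in\mathbb R^{n_t}$, $n_t\ge1$, is taken after $\xi^{[t-1]}$ is observed. A *policy* is a sequence $x(\xi)=(x^1,x^2(\xi^{[1]}),\dots,x^H(\xi^{[H-1]}))$.

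Let $\mathcal C(\xi)$ be the set of $(\gamma,x^1,\dots,x^H)$ such that, in scenario $\xi$, the decisions satisfy all constraints and cost at most $\gamma$. Outside $\Xi$ we take it to be empty. The robust problem is
$$\mathrm{RO}_H:=\inf\{\gamma:\ \text{some policy has }(\gamma,x(\xi))\in\mathcal C(\xi)\text{ for all }\xi\in\Xi\}.$$

**Assumption 1.** The graph of $\mathcal C$ is Borel. Either all sets $\mathcal C(\xi)$ are polyhedra, or all are closed, convex and bounded in the $x$ variables. Moreover $\mathrm{RO}_H<\infty$, and $\gamma$ is bounded below on each $\mathcal C(\xi)$.

Under this assumption, the sampled problems below attain their minima, and eliminating decision variables from them leaves closed convex sets. The associated events are Borel, since a Borel set with $\sigma$-compact sections has a Borel projection [8, Theorem 18.18].

We write $B(M,\rho,n+1):=\sum_{i=0}^{n}\binom Mi\rho^i(1-\rho)^{M-i}$. Norms are Euclidean, and empty products equal one.

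### 2.2 Nonanticipative violation probability

The problem $\mathrm{SwC}_H^N$ of [11] minimizes $\gamma$ over $N$ independent paths with a common $x^1$. Theorem 4 of [11] bounds by $B(N,\epsilon,n_1+1)$ the probability that its solution has $\mathrm V^{\rm path}>\epsilon$, where
$$\mathrm V^{\rm path}(x^1,\gamma):=\Pr\{\text{no }x^2,\dots,x^H\text{ give }(\gamma,x^1,\dots,x^H)\in\mathcal C(\xi)\}.$$
We study instead
$$\mathrm V(x^1,\gamma):=\inf\ \Pr\{(\gamma,x(\xi))\notin\mathcal C(\xi)\},$$
where the infimum is over universally measurable policies starting with $x^1$. We always have $\mathrm V\ge\mathrm V^{\rm path}$, with equality for $H=2$.

**Example 1.** Let $H=3$, let $\xi^1,\xi^2$ be independent and uniform on $[0,1]$, and let the cost be $|x^2-\xi^2|$. Then $\mathrm{RO}_3=1/2$. The sampled values of $\xi^1$ are almost surely distinct, so $\mathrm{SwC}_3^N$ returns $\gamma=0$ for every $N$. This solution has $\mathrm V^{\rm path}=0$ and $\mathrm V=1$.

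A *method with $N$ scenarios* generates at most $N$ scenarios, possibly adaptively and at random. Each continues a history already seen, possibly the empty one, by conditional sampling. The method receives $\xi$ and the data of $\mathcal C(\xi)$ for these scenarios, and returns $(\hat x^1,\hat\gamma)$. It is *$(\epsilon,\beta)$-reliable* if
$$\Pr\{\hat\gamma\le\mathrm{RO}_H\ \text{ and }\ \mathrm V(\hat x^1,\hat\gamma)\le\epsilon\}\ge1-\beta$$
for every problem with dimensions $n_1,\dots,n_H$ that satisfies Assumption 1. Let $N^*(\epsilon,\beta)$ be the least $N$ for which such a method exists, and put
$$\Lambda:=1+\frac{\log_2(1/\epsilon)}H,\qquad \Psi:=\frac{n_1+\ln(1/\beta)}{\epsilon}\prod_{t=2}^{H-1}(n_t\Lambda).$$

**Theorem 1 (scenario complexity).** *For all $H\ge2$, all dimensions, $0<\epsilon\le1/64$ and $0<\beta\le1/9$,*
$$\frac{\Psi}{512\cdot43^{H-2}}\ \le\ N^*(\epsilon,\beta)\ \le\ 24\cdot98^{H-2}\,\Psi .$$

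The theorem is deduced from Theorems 2 and 4 at the end of Section 3.

### 2.3 Graded scenario trees

A violation probability $\epsilon$ may come from many histories that each fail rarely, or from a few that each fail often. A few large subtrees detect the first situation, and many small subtrees detect the second. We therefore use all dyadic sizes at once.

A stage-$t$ node carries a history $\xi^{[t-1]}$. For integers $k\ge1$, define random trees backwards in $t$.

- A *tree of grade $k$* at stage $H$ is a single leaf.
- A *block of grade $k$* at a node of stage $t\le H-1$ contains, for each $j=1,\dots,k+1$, exactly $2^{k+1-j}$ children that are roots of trees of grade $j$. Each child draws $\xi^t$ from its conditional law. Different children, together with their trees, are generated independently.
- A *tree of grade $k$* at stage $t$, $2\le t\le H-1$, is a node with $3(n_t+1)$ independent blocks of grade $k$.

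Give the stage-one root $M$ independent blocks of grade $k$. Attach a variable $x_u\in\mathbb R^{n_t}$ to each stage-$t$ node $u$, and consider
$$\mathrm{GT}_H^{M,k}:=\min\gamma\quad\text{s.t.}\quad(\gamma,x_{u_1},\dots,x_{u_H})\in\mathcal C(\xi_{u_H})\ \text{ for every root-to-leaf path }u_1,\dots,u_H .$$
This is a convex program, and it is linear if the original problem is. Let $\hat\gamma$ be its value and $\hat x^1$ its optimal root decision of least norm.

**Theorem 2 (multistage robust convex case).** *Let $\epsilon\in(0,1)$, $k=\lceil\log_2(1/\epsilon)\rceil$ and $M\ge n_1+1$. Then $\hat\gamma\le\mathrm{RO}_H$ almost surely, and*
$$\Pr\{\mathrm V(\hat x^1,\hat\gamma)>\epsilon\}\le B(M,1/3,n_1+1).$$
*The right-hand side is at most $\beta$ for $M=\lceil5(n_1+\ln(1/\beta))\rceil$. The number of leaves is at most*
$$\frac{4M}{\epsilon}\binom{k+2H-5}{H-2}\prod_{t=2}^{H-1}6(n_t+1).\tag{1}$$

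The proof is in Appendix A. The bound depends neither on $n_H$, nor on the number of constraints, nor on the dimension of the uncertainty.

### 2.4 Extension to the later decisions

Theorem 2 shows that good later decisions exist. The following rolling procedure computes them. Put $\bar k:=\lceil\log_2(1/\epsilon)\rceil+2(H-1)$ and $R:=600\bar k$.

1. Obtain $(\hat x^1,\hat\gamma)$ from $\mathrm{GT}_H^{M,\bar k}$ with $M=\lceil5(n_1+\ln(1/\beta))\rceil$.
2. At stage $t=2,\dots,H-1$, keep $\hat\gamma$ and the past decisions fixed. For each $k=1,\dots,\bar k$, draw $R$ trees and $R$ test blocks of grade $k$ at the observed history. Each feasible tree proposes its feasible root decision of least norm. A proposal *passes* if it is infeasible for at most $3R/4$ of the test blocks of its grade. Let $x^t$ be the first passing proposal of highest grade, or $0$ if there is none.
3. At stage $H$, choose the least-norm $x^H$ with $(\hat\gamma,x)\in\mathcal C(\xi)$, if one exists.

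**Theorem 3 (rolling policy).** *Let $\epsilon,\beta\in(0,1)$. With probability at least $1-\beta$ over step 1, the resulting randomized policy is feasible and costs at most $\hat\gamma\le\mathrm{RO}_H$ with probability at least $1-\epsilon$. One run uses at most $C^H\Psi$ scenarios in total, where $C$ is an absolute constant.*

The proof is in Appendix B.

## 3 Lower Bounds on the Number of Scenarios

We first consider the *product tree*, whose leaves are all combinations of $N_t$ independent samples of $\xi^t$, $t=1,\dots,H-1$.

**Proposition 1 (lower bound for product trees).** *Let $\epsilon\le1/4$. If the solution on the product tree is $(\epsilon,\beta)$-reliable for all linear problems with independent stages, then $\prod_tN_t\ge\big(\ln(1/\beta)/(4\epsilon)\big)^{H-1}$.*

*Proof.* Fix $t$ and let the cost be $\xi^t$, a Bernoulli variable of mean $2\epsilon$. With probability $(1-2\epsilon)^{N_t}\ge e^{-4\epsilon N_t}$ all its samples vanish. In that case $\hat\gamma=0$ and $\mathrm V=\mathrm V^{\rm path}=2\epsilon$. Hence $N_t\ge\ln(1/\beta)/(4\epsilon)$. ∎

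The next result applies to arbitrary methods.

**Theorem 4 (lower bound for all methods).** *Let $\epsilon\le1/64$, $\beta\le1/9$ and $\nu:=\max\{n_1,\ln(1/\beta)\}$. Every $(\epsilon,\beta)$-reliable method with $N$ scenarios satisfies*
$$\text{(a)}\quad N\ge\frac{\nu}{128\,\epsilon}\prod_{t=2}^{H-1}\frac{n_t\log_2(1/\epsilon)}{32H}\quad\text{if }\epsilon\le8^{-H},\qquad\qquad\text{(b)}\quad N\ge\frac\nu4\prod_{t=2}^{H-1}(n_t+1).$$
*This remains true for linear problems in which the law of $\xi$ is known, the method may choose its scenarios freely, and the only unknown datum is one last-stage number per scenario.*

The proof is in Appendix C. By (b), the independence of the horizon obtained in [11] for $\mathrm V^{\rm path}$ is impossible for $\mathrm V$, even with scalar decisions.

*Proof of Theorem 1.* In (1) we have $M\le6(n_1+\ln(1/\beta))$ and $6(n_t+1)\le12n_t$. For $H\ge3$,
$$\binom{k+2H-5}{H-2}\le\Big(e\Big(2+\frac{k-1}{H-2}\Big)\Big)^{H-2}\le(3e\Lambda)^{H-2}.$$
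Since $36e<98$, the upper bound follows.

If $\epsilon\le8^{-H}$, then $\log_2(1/\epsilon)/H\ge3\Lambda/4$, and Theorem 4(a) gives $N^*\ge\Psi/(256\cdot43^{H-2})$. Otherwise $\Lambda<4$ and $1/\epsilon<64\cdot8^{H-2}$, and Theorem 4(b) gives $N^*\ge\Psi/(512\cdot32^{H-2})$. ∎

## 4 Conclusions

For a fixed horizon and fixed dimensions, a nonanticipative violation guarantee costs $\Theta(\epsilon^{-1}\log^{H-2}(1/\epsilon))$ scenarios at fixed confidence. Graded trees attain this rate, and their dependence on the dimensions and on the confidence level is also optimal. The two bounds differ by a constant factor per stage, which we have not tried to minimize. The lower bound concerns data that may depend arbitrarily on the history, so problems with known additional structure may need fewer scenarios.

## Appendix A. Proof of Theorem 2

We use the following result [4, Theorem 1]. Minimize a linear function over a closed convex subset of $\mathbb R^{n+1}$, subject to $M\ge n+1$ iid closed convex constraints. Suppose that every problem with finitely many such constraints has a unique solution and a feasible set with nonempty interior. Then the solution has violation probability above $\rho$ with probability at most $B(M,\rho,n+1)$. A routine approximation removes the two hypotheses.

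**Lemma 1.** *Let $\varphi,\varphi_1,\dots,\varphi_M$ be iid proper lower semicontinuous convex functions on $\mathbb R^n$, with $M\ge n+1$. Let $E$ be the event that $\max_i\varphi_i$ attains a finite minimum $\hat y$, and let $\hat z$ be the least-norm minimizer. Then*
$$\Pr\big\{E\text{ and }\Pr\{\varphi(\hat z)>\hat y\mid\varphi_1,\dots,\varphi_M\}>\rho\big\}\le B(M,\rho,n+1).$$

*Proof.* For $\eta,\mu>0$, put $\psi_i:=\max\{\varphi_i,-1/\eta\}$ and $\psi_i^\mu(z):=\inf_{z'}\{\psi_i(z')+\mu\|z-z'\|\}$. The functions $\psi_i^\mu$ are finite and convex. Hence the quoted theorem applies to
$$\min y\quad\text{s.t.}\quad y\ge\eta\|z\|^2-1/\eta,\qquad y\ge\eta\|z\|^2+\psi_i^\mu(z),\quad i=1,\dots,M.$$

Work on $E$. As $\mu\uparrow\infty$, the continuous functions $\psi_i^\mu$ increase to $\psi_i$. The solutions stay bounded, so they converge to the unique solution $(z_\eta,y_\eta)$ of the problem with $\psi_i$ in place of $\psi_i^\mu$. For small $\eta$ we have $\|z_\eta\|\le\|\hat z\|$ and $\hat y\le y_\eta\le\hat y+\eta\|\hat z\|^2$. Thus $(z_\eta,y_\eta)\to(\hat z,\hat y)$ as $\eta\downarrow0$.

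In each limit, a new constraint violated by the limit point is eventually violated along the sequence. This follows from monotonicity and continuity in the first limit, and from lower semicontinuity in the second. Fatou's lemma, applied to the inner and then the outer probability, carries the bound through both limits. ∎

A stage-$t$ *state* is $s=(\gamma,x^1,\dots,x^{t-1},\xi^{[t-1]})$. For $t\ge2$, let $p_t^k(s)$ be the probability that a tree of grade $k$ drawn at $s$ is infeasible. For $t\le H-1$, a block *accepts* $z$ if its constraints can be met with $x^t=z$. Let $b_t^k(s,z)$ be the probability that a block of grade $k$ does not accept $z$.

Apply Lemma 1 to the distance from the accepted set of a block, with $\varphi\equiv1$ if this set is empty. For a tree of grade $k$ at a stage $2\le t\le H-1$, with least-norm feasible root decision $\hat z$, we obtain
$$\Pr\{\text{the tree is feasible and }b_t^k(s,\hat z)>\rho\}\le B(3(n_t+1),\rho,n_t+1).\tag{2}$$

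Let $s^+$ be the random state that follows $s$ and the decision $z$. Once $z$ is fixed, the subtrees in a block are independent and share no variables. Therefore
$$1-b_t^k(s,z)=\prod_{j=1}^{k+1}\big(1-\mathbb E\,p_{t+1}^j(s^+)\big)^{2^{k+1-j}}.$$
Taking logarithms and using Markov's inequality gives
$$\sum_{j=1}^{k+1}2^{-j}\Pr\{p_{t+1}^j(s^+)\ge1/2\}\le2^{-k}\ln\frac1{1-b_t^k(s,z)}.\tag{3}$$
We also use the elementary inequality
$$y\le2^{-m}+\sum_{j=1}^m2^{-j}\,\mathbf 1\{y>2^{-j}\},\qquad y\in[0,1],\ m\ge1.\tag{4}$$

Let $U_H(s)$ be $1$ if no feasible $x^H$ exists at $s$, and $0$ otherwise. For $t=H-1,\dots,2$, put $U_t(s):=\inf_z\mathbb E\,U_{t+1}(s^+)$. Bounded lower semianalytic functions are preserved by partial infima and by integration against Borel kernels, and their infima admit universally measurable approximate minimizers [2, Propositions 7.47, 7.48 and 7.50]. So the $U_t$ are well defined, and
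$$\mathrm V(x^1,\gamma)\le\mathbb E\,U_2(\gamma,x^1,\xi^1).\tag{5}$$

We claim that, for $t=2,\dots,H$, all states $s$ and all $k\ge1$,
$$U_t(s)>2^{-k}\ \Longrightarrow\ p_t^k(s)\ge1/2.\tag{6}$$
For $t=H$ this holds because $p_H^k=U_H$. Suppose it holds at stage $t+1$. Then (3), and (4) with $m=k+1$, give
$$b_t^k(s,z)\le1/3\ \Longrightarrow\ \mathbb E\,U_{t+1}(s^+)\le2^{-k}\big(\tfrac12+\ln\tfrac32\big)<2^{-k}.\tag{7}$$
So $U_t(s)>2^{-k}$ forces $b_t^k(s,z)>1/3$ for every $z$. By (2), the tree is then feasible with probability at most $B(3(n_t+1),1/3,n_t+1)$. This is at most $1/2$, since a binomial law with integer mean has that mean as its median [7]. This proves (6), and hence also (7) for $t=1$.

At the root, the pairs $(x^1,\gamma)$ accepted by a block form the epigraph of a proper lower semicontinuous convex function. By Lemma 1, $b_1^k(\hat\gamma,\hat x^1)\le1/3$ except with probability at most $B(M,1/3,n_1+1)$. In that case (5) and (7) give $\mathrm V(\hat x^1,\hat\gamma)\le2^{-k}\le\epsilon$. The stated choice of $M$ suffices, because
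$$B(M,1/3,n_1+1)\le e^{n_1}\big(1-(1-e^{-1})/3\big)^M\le e^{n_1-M/5}.$$
Almost surely all leaves lie in $\Xi$. Every robustly feasible policy then restricts to a feasible point of the tree problem, so $\hat\gamma\le\mathrm{RO}_H$.

It remains to count the leaves. The grades along a path satisfy $j_1=k$ and $1\le j_{t+1}\le j_t+1$. A given sequence of grades is shared by
$$M\,2^{k+H-1-j_H}\prod_{t=2}^{H-1}3(n_t+1)$$
leaves, and the sum of $2^{-j_H}$ over $j_H$ is at most one. The $H-2$ nonnegative integers $j_t+1-j_{t+1}$, $t\le H-2$, have sum at most $k+H-3$. So there are at most $\binom{k+2H-5}{H-2}$ choices of $(j_2,\dots,j_{H-1})$. Since $2^{k+1}\le4/\epsilon$, (1) follows. ∎

## Appendix B. Proof of Theorem 3

Define
$$W_t(s):=\min\big(\{1\}\cup\{2^{-j}:1\le j\le\bar k,\ p_t^j(s)<1/2\}\big).$$
For $1\le j\le\bar k$, the inequality $W_t(s)>2^{-j}$ implies $p_t^j(s)\ge1/2$. Hence (3), and (4) with $m=k\le\bar k$, give
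$$b_t^k(s,z)\le5/6\ \Longrightarrow\ \mathbb E\,W_{t+1}(s^+)\le(1+\ln6)2^{-k}\le3\cdot2^{-k}.\tag{8}$$

Let $2\le t\le H-1$ and suppose that $W_t(s)=2^{-k}$ with $k\ge1$. Chebyshev's inequality gives
$$B(3(n_t+1),2/3,n_t+1)\le\frac{2(n_t+1)}{3(n_t+2)^2}\le\frac16.$$
By (2), each tree of grade $k$ therefore yields a proposal with $b_t^k\le2/3$ with probability at least $1/3$. By Hoeffding's inequality, the first such proposal fails its test with probability at most $e^{-R/72}$. Likewise, a given proposal of any grade $k'$ with $b_t^{k'}>5/6$ passes with probability at most $e^{-R/72}$.

Thus, except with probability
$$(2/3)^R+(\bar kR+1)e^{-R/72}\le(600\bar k^2+2)e^{-25\bar k/3}\le2^{-\bar k},$$
the selected proposal has a grade $k'\ge k$ and satisfies $b_t^{k'}\le5/6$. By (8),
$$\mathbb E[W_{t+1}\mid s]\le3W_t(s)+2^{-\bar k}\le4W_t(s).$$
This bound is trivial when $W_t(s)=1$.

As in Appendix A, step 1 gives $b_1^{\bar k}(\hat\gamma,\hat x^1)\le1/3$ with probability at least $1-\beta$. For such an outcome, (8) gives $\mathbb E\,W_2\le3\cdot2^{-\bar k}$. Since $W_H=1$ whenever step 3 fails, the failure probability is at most $\mathbb E\,W_H\le4^{H-1}2^{-\bar k}\le\epsilon$.

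Finally, note that $\bar k+2H\le4H\Lambda$, and that $\binom md\le(4H\Lambda)^d/d!\le e^H(4\Lambda)^d$ for $m\le4H\Lambda$. The count in Appendix A then bounds step 1 by $C^H\Psi$. It also shows that a stage-$t$ tree of grade $k\le\bar k$ has at most
$$2^ke^H(4\Lambda)^{H-t-1}\prod_{\tau=t}^{H-1}6(n_\tau+1)$$
leaves. For $t\ge2$ the power of $\Lambda$ is at most $H-3$, which leaves room for the factor $2R=O(H\Lambda)$. Summing over $k$ and $t$, with $2^{\bar k}\le4^H/\epsilon$, completes the proof. ∎

## Appendix C. Proof of Theorem 4

We construct a random linear problem in which each node holds a hidden number. The number cannot be learned until $n_t+1$ suitable children have revealed theirs, and the method cannot tell which children are suitable. Sections C.1–C.5 prove (a), and Section C.6 proves (b).

### C.1 The instances

Let $\xi^1,\dots,\xi^{H-1}$ be independent and uniform on $\{1,\dots,K\}$, where $K$ is a large multiple of $2n_1$. Nodes are now all possible histories. Those of stages $2,\dots,H-1$ are called *inner*.

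Let $a_1(i)$ run cyclically through the $2n_1$ signed coordinate vectors of $\mathbb R^{n_1}$. For $2\le t\le H-1$, put
$$a_t(i):=(-1)^i(i,i^2,\dots,i^{n_t}).$$
Any $n_t$ of the latter vectors are linearly independent. If $v$ is the $i$-th child of a stage-$t$ node, we write $a_v:=a_t(i)$.

Each node $v$ other than the root will receive a number $w_v$. The set $\mathcal C(\xi)$ is defined by
$$\gamma\ge x^H\ge0,\qquad x^H\ge w_\xi-\sum_{t=1}^{H-1}a_t(\xi^t)^\top x^t,\tag{9}$$
where only one component of $x^H$ is used. Assumption 1 holds. The method knows everything except the leaf values $w_\xi$, and may query any $N$ leaves.

**Parameters.** For $H\ge3$, put
$$L:=\Big\lfloor\frac{\log_2(1/\epsilon)-6}{H-2}\Big\rfloor-2.$$
Since $\epsilon\le8^{-H}$, the fraction is at least $\log_2(1/\epsilon)/H\ge3$. As $\lfloor y\rfloor-2\ge y/4$ for $y\ge3$, we get
$$L\ge\log_2(1/\epsilon)/(4H).\tag{10}$$
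Let $Q:=2^{-(L+2)(H-2)}$, with $Q:=1$ for $H=2$. Let $r:=32\epsilon/Q$, so that $r\le1/2$. For $2\le t\le H-1$, put
$$J_t:=n_tL,\qquad\lambda_t:=2^{-L-1}/J_t,\qquad g_t(0):=0,\qquad g_t(j):=2^{(j-J_t)/n_t}\quad(1\le j\le J_t).$$

**Labels.** An inner node $u$ of stage $t$ has a label $F_u\in\{0,\dots,J_t\}$, and each of its children $v$ has a label $G_v\in\{1,\dots,J_t\}$. Their laws are
$$\Pr\{F_u=j\}=\lambda_t/g_t(j),\qquad\Pr\{G_v\le j\}=g_t(j),\qquad1\le j\le J_t.$$
Since $g_t(j)\ge2^{-L}$ for $j\ge1$, we have $\Pr\{F_u=0\}\ge1/2$. Also $\mathbb E\,g_t(F_u)=2^{-L-1}$.

Each stage-two node $v$ has a Bernoulli label $Z_v$. We use three priors.

- Under $\mathrm P_*$, a vector $\theta$ is uniform on $\{0,1\}^{n_1}$ and $Z_v$ has mean $r$. We set $w_v:=a_v^\top\theta$ if $Z_v=1$, and $w_v:=-1$ otherwise.
- Under $\mathrm P_0$ and $\mathrm P_1$, the label $Z_v$ has mean $0$ and $r$ respectively, and $w_v:=Z_v$.

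All labels and $\theta$ are independent. Their collection $\omega$ ranges over a finite set.

**Values.** Let $D>1$ and $S_2:=1$. For an inner node $u$ of stage $t$ and its children $v$, put
$$w_v:=w_u+a_v^\top\theta_u-e_v.\tag{11}$$
Here $\theta_u$ is uniform on $[0,S_tD^{J_t+1}]^{n_t}$. The noise $e_v$ is zero if $G_v\le F_u$, and is uniform on $[0,S_tD^{G_v}]$ otherwise. These variables are independent given $\omega$. The number $S_{t+1}$ is a deterministic bound on $|w_v|$ that is valid whenever $|w_u|\le S_t$.

Under $\mathrm P_*$ and $\mathrm P_0$ we have $\mathrm{RO}_H=0$. Indeed, take $x^1=\theta$ or $x^1=0$ respectively, take $x^t=\theta_u$ at each inner node $u$, and take $x^H=0$.

### C.2 A first-stage error cannot be repaired

Call $\omega$ *regular* if the following holds at every non-leaf node. For every arithmetic progression of children and every value of a child's tuple of labels, the number of occurrences is within $K^{2/3}$ of its mean. There are polynomially many conditions in $K$, and by Hoeffding's inequality each fails with probability at most $2\exp(-2K^{1/3})$. So for large $K$, $\omega$ is regular with probability at least $1-\beta$ under each prior.

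Let $2\le t\le H-1$ and $\delta\in\mathbb R^{n_t}$. The polynomial $\sum_j\delta_ji^j$ changes sign at most $n_t-1$ times on $i>0$. Hence $\{i:a_t(i)^\top\delta\ge0\}$ contains a disjoint union of at most $n_t$ progressions, of total size at least $(K-n_t)/2$.

Put $\alpha:=2^{-1/(H-1)}$. We now fix $K$ so large that, in addition, for regular $\omega$ every tuple of labels of probability $p>0$ occurs

- on at least $\alpha pK/2$ children with $a_v^\top\delta\ge0$, for every inner node and every $\delta$;
- on at least $\alpha pK/(2n_1)$ children of the root in each residue class modulo $2n_1$.

This choice does not depend on $D$.

Fix a regular $\omega$, a policy and $\gamma\le0$. The *deficit* at a stage-$t$ node $u$ is $\Delta_u:=w_u-\sum_{\tau<t}a_\tau(\xi^\tau)^\top x^\tau$. A leaf with positive deficit violates (9). At an inner node $u$, a positive deficit is inherited by every child with $G_v\le F_u$ and $a_v^\top(\theta_u-x^t)\ge0$. By backward induction, if $\Delta_u>0$ then the conditional violation probability at $u$ is at least
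$$\alpha^{H-t}\,\tfrac12\,g_t(F_u)\,2^{-(L+2)(H-1-t)}.$$

Under $\mathrm P_*$ or $\mathrm P_1$, let $d$ be the number of residue classes in which the stage-two nodes with $Z_v=1$ have positive deficit. Averaging over these nodes gives
$$\mathrm V(x^1,\gamma)\ge\alpha^{H-1}\frac{Qrd}{2n_1}=\frac{Qrd}{4n_1}.\tag{12}$$
Under $\mathrm P_*$, $d$ is the number of coordinates in which $x^1$ differs from $\theta$. Under $\mathrm P_1$, $d\ge n_1$ for every $x^1$.

### C.3 What the queries reveal

Fix $\omega$ and a set $T$ of queried leaves. A leaf is *open* if it belongs to $T$. For an inner node $u$ of stage $t$, let $O_u$ be its set of open children. Let $\kappa_u$ be the $(n_t+1)$-th smallest of the labels $G_v$, $v\in O_u$, counted with multiplicity, with $\kappa_u:=J_t+1$ if $|O_u|\le n_t$. The node $u$ is *open* if $\kappa_u\le F_u$. Nodes that are not open are *closed*. Open nodes stay open when $T$ grows.

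Put $I_u:=\{v\in O_u:G_v<\kappa_u\}$, so that $|I_u|\le n_t$. The *view* of $\omega$ from $T$ consists of

- the set of open nodes;
- for each open inner node $u$, the labels $F_u$ and $G_v$, $v\in O_u$;
- for each closed inner node $u$, the number $\kappa_u$, the set $I_u$ and the labels $G_v$, $v\in O_u\setminus I_u$;
- for each open stage-two node $v$, the pair $(Z_v,w_v)$.

**Lemma 2.** *If $\omega$ and $\omega'$ have the same view from $T$, then the conditional laws of $(w_\xi)_{\xi\in T}$ given $\omega$ and given $\omega'$ are at total variation distance $O(1/D)$ as $D\to\infty$.*

*Proof.* For a node $u$ of stage $t\ge2$ and $|w|\le S_t$, let $\mathcal L_u^\omega(w)$ be the law of the queried values at or below $u$ when (11) is started from $w_u=w$. We show by backward induction that $\mathcal L_u^\omega(w)$ and $\mathcal L_u^{\omega'}(w')$ are uniformly $O(1/D)$ apart, provided that $u$ is closed or $w=w'$. This is clear for leaves.

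Let $u$ be inner. Given the values of its children, their subtrees are independent. By induction, under both $\omega$ and $\omega'$ we may use the law $\mathcal L_v^\omega(w_v)$ for each open child and $\mathcal L_v^\omega(0)$ for each closed child, at a total cost $O(1/D)$. It therefore suffices to compare the laws of $(w_v)_{v\in O_u}$. If $u$ is open and $w=w'$, these laws are equal.

Suppose that $u$ is closed, and write $\kappa=\kappa_u$. Condition on the $e_v$ with $v\in I_u$, which are at most $S_tD^{\kappa-1}$. By linear independence there is $\delta$ with
$$a_v^\top\delta=w-e_v\quad(v\in I_u),\qquad\|\delta\|=O(S_tD^{\kappa-1}).$$
Then
$$w_v=\begin{cases}a_v^\top(\theta_u+\delta),&v\in I_u,\\ a_v^\top(\theta_u+\delta)-(e_v+a_v^\top\delta-w),&v\in O_u\setminus I_u.\end{cases}$$
For $v\in O_u\setminus I_u$ we have $G_v\ge\kappa>F_u$. So these $e_v$ and the coordinates of $\theta_u$ are independent uniform variables on intervals of length at least $S_tD^\kappa$. Each is shifted by $O(S_tD^{\kappa-1})$, and removing the shifts changes their joint law by $O(1/D)$. The law obtained after removing them is determined by the view and does not involve $w$. This completes the induction.

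The lemma follows because the view contains $w_v$ for every open stage-two node. ∎

Fix a reliable method. By repeating queries, we may assume that it makes exactly $N$ of them. Of its output we record only whether $\hat\gamma\le0$, and the vector $\hat\theta$ with $\hat\theta_j:=\mathbf 1\{\hat x^1_j=1\}$. Its *actions* are the $N$ queries followed by this record.

There are finitely many action sequences and finitely many $\omega$. So along some sequence $D\to\infty$, all conditional probabilities of action sequences given $\omega$ converge. From now on we use the limiting joint laws of $\omega$ and the actions.

Consider the probability, given $\omega$, that the first $m+1$ actions are prescribed ones. For each $D$, it is the expectation of a $[0,1]$-valued function of the values at the first $m$ prescribed leaves. By Lemma 2, its limit depends on $\omega$ only through the view from these leaves. Bayes' formula now gives:

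> **(P)** Given the first $m+1$ actions and the view from the first $m$ queries, the law of $\omega$ is the prior conditioned on having that view from that fixed set of leaves.

This conditioned law is a product law. Indeed, the view fixes the labels it lists and, under $\mathrm P_*$, the coordinates of $\theta$ shown by open stage-two nodes with $Z_v=1$. Beyond this, it requires only $F_u<\kappa_u$ and $G_v<\kappa_u$, $v\in I_u$, at each closed inner node $u$. Conversely, every $\omega$ meeting these separate conditions has the given view, by induction from the leaves.

### C.4 Few nodes become open

Let $X_t$ be the number of open stage-$t$ nodes after the last query, so that $X_H\le N$.

**Lemma 3.** *Under each prior, $\mathbb E X_t\le4\lambda_t\,\mathbb E X_{t+1}$ for $2\le t\le H-1$.*

*Proof.* Condition as in (P), with $m<N$. Let $u$ and $v$ be the nodes of stages $t$ and $t+1$ on the path of query $m+1$. The only stage-$t$ node that this query can open is $u$. This requires that $u$ and $v$ are closed and that $v$ becomes open.

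Whether $v$ becomes open depends only on the $F$ labels at or below $v$ and the $G$ labels strictly below $v$. Under the product law, this event is independent of $F_u$ and of the $G$ labels of the children of $u$.

Write $\kappa=\kappa_u$. The members of $O_u\setminus I_u$ have labels at least $\kappa>F_u$. So $u$ can open only if $|I_u|=n_t$ and all $G$ labels in $I_u\cup\{v\}$ are at most $F_u$. The label $G_v$ has its prior law. The labels in $I_u$ are conditioned to be less than $\kappa$. So is $F_u$, and that condition has prior probability at least $1/2$. Hence, given that $v$ opens, $u$ opens with probability at most
$$\sum_{j=1}^{\kappa-1}\frac{2\lambda_t}{g_t(j)}\Big(\frac{g_t(j)}{g_t(\kappa-1)}\Big)^{n_t}g_t(j)=2\lambda_t\sum_{j=1}^{\kappa-1}2^{j-\kappa+1}\le4\lambda_t.$$
Taking expectations and summing over $m$ proves the lemma. ∎

Since $4\lambda_t=8\cdot2^{-L-2}/(n_tL)$, under each prior we have
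$$\mathbb E X_2\le NQ\prod_{t=2}^{H-1}\frac8{n_tL}.\tag{13}$$

### C.5 Many stage-two nodes must be open

Under $\mathrm P_*$, with probability at least $1-2\beta$, $\omega$ is regular, $\hat\gamma\le0$ and $\mathrm V\le\epsilon$. Since $Qr>16\epsilon$, (12) then implies that $\hat\theta$ differs from $\theta$ in fewer than $n_1/4$ coordinates. The last event thus has probability at least $1-2\beta$ for every $D$, and also in the limit.

By (P), the label $Z_v$ of a closed stage-two node has its prior law and is independent of whether the next query opens $v$. So the expected number of open stage-two nodes with $Z_v=1$ is $r\,\mathbb E_*X_2$.

Suppose that this is at most $n_1/4$. Then, with probability at least $1/2$, the final view leaves at least $n_1/2$ coordinates of $\theta$ undetermined. By (P) with $m=N$, these are independent fair bits given the view and $\hat\theta$. At least half of them differ from $\hat\theta$ with conditional probability at least $1/2$. This gives at least $n_1/4$ errors with probability at least $1/4>2\beta$, a contradiction. Therefore
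$$\mathbb E_*X_2\ge\frac{n_1}{4r}.\tag{14}$$

Next, reliability gives $\mathrm P_0\{\hat\gamma\le0\}\ge1-\beta$. Together with (12), it also gives $\mathrm P_1\{\hat\gamma\le0\}\le2\beta$. Both bounds pass to the limit.

For a fixed set of leaves, a view that is possible under $\mathrm P_0$ is $(1-r)^{X_2}$ times as likely under $\mathrm P_1$. The probability of a complete action sequence given $\omega$ is the same function of the final view under both priors. Hence, by Jensen's inequality,
$$2\beta\ge\mathbb E_0\big[(1-r)^{X_2}\mathbf 1\{\hat\gamma\le0\}\big]\ge(1-r)^{\mathbb E_0X_2}-\beta.$$
We have $1-r\ge e^{-2r}$ for $r\le1/2$, and $3\beta\le\sqrt\beta$. It follows that
$$\mathbb E_0X_2\ge\frac{\ln(1/\beta)}{4r}.\tag{15}$$

Combining (13)–(15) with $rQ=32\epsilon$ gives
$$N\ge\frac\nu{128\,\epsilon}\prod_{t=2}^{H-1}\frac{n_tL}8,$$
and (10) yields (a).

### C.6 Proof of (b)

In (9), replace the right-hand side of the last inequality by its absolute value. The problem remains linear. Take $J_t=1$ and $F_u=G_v=1$ everywhere, so that all noises vanish. Take $r=1$ under $\mathrm P_*$ and $r=1/2$ under $\mathrm P_1$. Then $\mathrm{RO}_H=0$ still holds under $\mathrm P_*$ and $\mathrm P_0$.

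For $\gamma\le0$, every nonzero deficit at a leaf is now a violation. If $\Delta_u\ne0$ at an inner node, then $\Delta_u+a_t(i)^\top\delta$ is, on each parity class, a nonzero polynomial in $i$ of degree at most $n_t$. So at most $2n_t$ children have zero deficit. For large $K$, (12) therefore holds with $Q=1$.

Section C.3 applies unchanged. So does the derivation of (14) and (15), which uses only $Qr>16\epsilon$ and, under $\mathrm P_1$, $r\le1/2$. Thus $\mathbb E X_2\ge\nu/4$ under one of the priors. An open inner node has at least $n_t+1$ open children, so $N\ge X_2\prod_{t=2}^{H-1}(n_t+1)$. Taking expectations proves (b). ∎
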